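\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\h}{\mathfrak h}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\sP}{\mathsf P}
\newcommand{\sT}{\mathsf T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bproof}{\noindent Proof.\ }
\newcommand{\eproof}{\hfill$\Box$\medskip}

\begin{document}
\title{Universal space-time correlations for long Jackson networks in a random environment}
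\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stationary Jackson networks of single servers with state independent service rates, arranged along a long line. Customers may overtake and may be sent back over a bounded distance. The loads of the nodes take finitely many values, in any pattern that has a certain long run average. An environment may break down nodes and change the routing, provided that it preserves the throughput and keeps neighbouring nodes connected, at least after repair. We prove that the centred customer counts converge to the stationary KPZ fixed point. Hence the covariances of queue lengths at time lag $t$, averaged over order $t^{2/3}$ nodes, converge to the Pr\"ahofer--Spohn scaling function. All scaling constants are explicit, and they depend on neither the routing nor the environment. The proof starts from a formula for differences of one step correlations and uses analytic continuation in the routing.
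\end{abstract}

\section{Introduction}\label{sect:intro}

We study Jackson networks \cite{J} whose routing is controlled by a random environment, for instance by breakdown and repair of nodes \cite{SD}. Many different routings and environments lead to the same product form steady state, so these networks can be told apart only by their dependence in time. Daduna and Szekli \cite{DS} asked how this dependence reacts to a change of routing or environment. They answered the question for the one step correlations $\langle g,Qf\rangle$, where $Q$ is the generator. At positive time lags one has for general networks bounds through the spectral gap \cite{LS} and perturbative approximations \cite{Z}. These do not say how the correlation is spread over the nodes of a large network.

We answer the question for long times, in networks that extend along a line. Take the throughput of the line as the unit of rate. Let $m_i$ and $\sigma_i^2$ be the mean and variance of the queue length $X_i$, and put $S_k=\sigma_1^2+\dots+\sigma_k^2$. Our result is that
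\begin{equation}\label{eq:informal}
\Cov(X_i(0),X_j(t))\approx\frac{\sigma_i^2\sigma_j^2}{\ell_t}\,
f_{\rm KPZ}\Big(\frac{S_j-S_i-t}{\ell_t}\Big),\qquad \ell_t=2(\gamma t)^{2/3},
\end{equation}
after averaging over $i$ and $j$ on the scale $\ell_t$. Here $\gamma$ is the average of the $m_i$ with weights $\sigma_i^2$, and $f_{\rm KPZ}$ is the scaling function of Pr\"ahofer and Spohn \cite{PS}. So the product form distribution and the throughput determine the correlations at large scales, and routing and environment leave no further trace. Formula \eqref{eq:informal} follows from Theorem \ref{thm:main}, which identifies the joint limit law at any finite number of times as the stationary Kardar--Parisi--Zhang (KPZ) fixed point.

We assume state independent service rates, finitely many different loads, routing of bounded range, a throughput that does not depend on the environment, and a connectivity condition. We need neither reversibility nor translation invariance, and nodes may be frozen while under repair.

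For identical queues in series such results are known, because that system is the exactly solvable totally asymmetric exclusion process \cite{FS,BFP,MQR}. With homogeneous feedback to the preceding node one obtains the asymmetric simple exclusion process, see \cite{QS,ACH}. Universality for last passage percolation, which describes queues in series without overtaking, is the subject of the preprint \cite{BYZ}. We know of no earlier limit theorem of this kind for networks with overtaking, feedback over several nodes, or rerouting around broken nodes.

The closest earlier method is the comparison of finite range exclusion processes with the solvable one by a sector inequality. It goes back to Varadhan \cite{V} and Sethuraman \cite{S}. Quastel and Valk\'o \cite{QV} used it for the order of the diffusivity, and Quastel and Sarkar \cite{QS} for transition probabilities. A sector condition for Jackson networks appears in \cite{P}. Our Proposition \ref{prop:compare} is an estimate of this type, obtained from the formula of \cite{DS}. It shows that a change of routing has a bounded effect on the KPZ scale. To show that the effect is zero we add two arguments. The limit is analytic in the routing, so it suffices to study its first nonvanishing Taylor coefficient. That coefficient can only be produced where three independent Brownian paths nearly touch, and this is too rare. Auxiliary estimates adapt ideas of Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS} and of Bramson and Mountford \cite{BM}.

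Section \ref{sect:networks} introduces the networks and lists the known facts that we use. Section \ref{sect:corr} contains the limit theorem and the comparison formulas. Section \ref{sect:appl} derives \eqref{eq:informal} and gives examples, and Section \ref{sect:limits} describes what is not covered. The proof of the limit theorem is in Section \ref{sect:proofs}.

\medskip\noindent
{\bf Notation and conventions:}\\
$C$ and $c_0$ are positive constants which may change from line to line. They never depend on the size of the network or on the scaling parameter $n$.\\
$B$ is a two-sided Brownian motion with $B(0)=0$ and $\Var B(x)=2|x|$.\\
$C(\R)$ carries the topology of locally uniform convergence.\\
For $k<0$ we read $\sum_{0<i\le k}$ as $-\sum_{k<i\le0}$.\\
Inner products are conjugate linear in the first argument, and $\ii=\sqrt{-1}$.\\
$O(w^\infty)$ means $O(w^p)$ for every $p$, as $w\to0$.

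\section{Stochastic networks in a random environment}\label{sect:networks}

\subsection{Networks along a line}

The node set is $\tilde J=\{-J,\dots,J\}$. The exterior is represented by two \emph{ends} $-J-1$ and $J+1$, and $\tilde J_0$ consists of the nodes and the ends. For $-J-1\le k\le J$, \emph{cut} $k$ separates $k$ from $k+1$. Node $i$ has load $\rho_i$, and
\[
m_i=\frac{\rho_i}{1-\rho_i},\qquad \sigma_i^2=\frac{\rho_i}{(1-\rho_i)^2},\qquad S_k=\sum_{0<i\le k}\sigma_i^2 .
\]

\begin{assumption}{\sc Loads.}\label{ass:loads}
The sequence $(\rho_i:i\in\mathbb Z)$ takes finitely many values in $(0,1)$, and the limit
$\gamma=\lim_{k\to\infty}S_k^{-1}\sum_{0<i\le k}m_i\sigma_i^2$ exists.
\end{assumption}

We fix an integer $r\ge1$ and $\varepsilon\in(0,1]$.

\begin{defn}\label{def:flow}
A \emph{flow} is a matrix $c=(c_{ij}:i,j\in\tilde J_0)$ with entries in $[0,1/\varepsilon]$, which vanish unless $0<|i-j|\le r$, such that
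\begin{equation}\label{eq:throughput}
\sum_{i\le k<j}(c_{ij}-c_{ji})=1\qquad\text{for every cut }k .
\end{equation}
Cut $k$ is \emph{linked} if $k$ and $k+1$ are joined by a path of at most $r$ edges $\{i,j\}$ with $c_{ij}+c_{ji}\ge\varepsilon$. A \emph{schedule} is a piecewise constant family of flows $c(t)$.
\end{defn}

Given a schedule, each pair $(i,j)$ has an independent Poisson clock of rate $c_{ij}(t)/\rho_i$ if $i$ is a node, and of rate $c_{ij}(t)$ if $i$ is an end. When it rings, a customer moves from $i$ to $j$, unless $i$ is an empty node.

A Jackson network with service rates $\mu_i$, routing probabilities $r_{ij}$ and solution $\eta$ of the traffic equations has $\rho_i=\eta_i/\mu_i$ and $c_{ij}=\eta_ir_{ij}$. The traffic equations say that the left side of \eqref{eq:throughput} does not depend on $k$. So \eqref{eq:throughput} means that there is a net throughput, which we normalize to one. The \emph{series} network has the flow $c^0_{ij}=1_{\{j=i+1\}}$.

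Every flow preserves $\pi=\bigotimes_i\pi_i$, where $\pi_i(x)=(1-\rho_i)\rho_i^x$. Unless stated otherwise, the queue lengths $X(t)$ start from $\pi$. Let $N_k(t)$ be the net number of customers that cross cut $k$ from left to right during $(0,t]$. The \emph{heights} are
\[
H_k(t)=N_k(t)-\sum_{0<i\le k}X_i(0).
\]
They satisfy $H_{k-1}(t)-H_k(t)=X_k(t)$ and $EH_k(t)=t-\sum_{0<i\le k}m_i$.

\subsection{Breakdown, repair and rerouting}

The environment selects a schedule, independently of the initial queue lengths and of the service mechanism.

\begin{assumption}{\sc Environment.}\label{ass:env}
One of the following holds.
\begin{enumerate}
\item[(E1)] The schedule is arbitrary, deterministic or random, and all cuts are linked at all times.
\item[(E2)] $c(t)=c^{Y(t)}$, where the set $Y(t)\subseteq\tilde J$ of broken nodes is a stationary Markov process with rates $q$ and distribution $\hat\pi$. Whenever $\hat\pi(D)>0$, the flow $c^D$ links every cut $k$ with $D\cap[k-r,k+r]=\emptyset$, and
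\[
q(D,D\setminus\{i\})\ge\varepsilon,\qquad \hat\pi(D\setminus\{i\})\ge\varepsilon\hat\pi(D),\qquad i\in D .
\]
\end{enumerate}
\end{assumption}

In (E2) the nodes in $D$ may be frozen, that is, $c^D_{ij}=c^D_{ji}=0$ for $i\in D$. The rerouting schemes of \cite[Assumption 2.2]{DS} correspond to $c^D_{ij}=\eta_ir^D_{ij}$.

\subsection{The KPZ fixed point}

Put $W(t,S_k)=EH_k(t)-H_k(t)$. Interpolate linearly in the second variable, and extend by constants beyond the ends. For a real parameter $n\to\infty$ define
\begin{equation}\label{eq:scaling}
\h_n(t,x)=n^{-1/2}\,W(t_n,\,t_n+2nx),\qquad t_n=n^{3/2}t/\gamma .
\end{equation}
We call $(S_k-t_n)/2n$ the \emph{position} of $k$ at scaled time $t$. We always assume $J=J_n$ with $J_n/n^{3/2}\to\infty$. By Donsker's theorem the increments of $\h_n(t,\cdot)$ converge in law to those of $B$.

Let $\cL$ be the directed landscape \cite{DOV} and put
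\[
\cS_th(y)=\max_{x\in\R}\big(h(x)+\cL(x,0;y,t)\big).
\]
The \emph{stationary KPZ fixed point} is $\h(t,\cdot)=\cS_tB$, with $B$ independent of $\cL$. It is a Markov process, and at each time its increments are distributed like those of $B$. We use three known facts.
\begin{enumerate}
\item[(K1)] For the series network with equal loads, $(\h_n(0,\cdot),\h_n(t,\cdot))$ converges in law to $(\h(0,\cdot),\h(t,\cdot))$. Indeed, the $H_k(t)-k$ are the particle positions of a totally asymmetric exclusion process of density $1-\rho$. So this is the convergence of that process to the KPZ fixed point, written for the inverse of its counting function; see \cite{MQR}, and \cite[Theorem 2.10]{ACH} for all densities.
\item[(K2)] \cite[Corollary 10.7]{DOV} There is a random variable $K$ with $P(K>a)\le Ce^{-c_0a^{3/2}}$ such that, for all $x,y$ and $t>0$, with $v=\|(x,y,t)\|+2$,
\[
\big|\cL(x,0;y,t)+(x-y)^2/t\big|\le Kt^{1/3}\log^{4/3}(2v/t)\log^{2/3}v .
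\]
\item[(K3)] As a process in $x$, $\cL(x,0;y,t)$ has the law of $t^{1/3}\mathcal A((x-y)t^{-2/3})-(x-y)^2/t$, where $\mathcal A$ is the stationary Airy$_2$ process \cite{DOV}. On a compact interval the increments of $\mathcal A$ have a density with respect to those of $B$, and it lies in $L^p$ for all $p<\infty$ \cite{CHH}.
\end{enumerate}

\section{Correlations in time and space}\label{sect:corr}

\subsection{The limit theorem}

\begin{theorem}{\sc Universality.}\label{thm:main}
Let the loads satisfy Assumption \ref{ass:loads}. For each $n$ take a stationary network with $J=J_n$, where $J_n/n^{3/2}\to\infty$. Let its flows and environment satisfy Definition \ref{def:flow} and Assumption \ref{ass:env}, with $r$ and $\varepsilon$ independent of $n$. Then for any finitely many times $t^1,\dots,t^p\ge0$,
\[
\big(\h_n(t^1,\cdot),\dots,\h_n(t^p,\cdot)\big)\longrightarrow\big(\h(t^1,\cdot),\dots,\h(t^p,\cdot)\big)
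\]
in law on $C(\R)^p$.
\end{theorem}

Under (E1) the theorem applies to every single path of the environment. Under (E2) the law includes the average over $Y$. The proof is postponed to Section \ref{sect:proofs}. It rests on the following comparison formulas.

\subsection{Comparison of one step correlations}

For $\vartheta\in\R$ let $L^2_\vartheta$ be the space of square integrable complex functions of the height vector that satisfy $f(H+\mathbf 1)=e^{\ii\vartheta}f(H)$. For two such functions $\bar gf$ depends only on the queue lengths, and we put $\langle g,f\rangle=E_\pi[\bar gf]$. The generator $Q$ of the heights under a flow $c$ is a bounded operator on $L^2_\vartheta$. We write $Q^0$ for the generator of the series network.

For $i\in\tilde J_0$ let $H^i_k=H_k+1_{\{k<i\}}$, which adds a customer at $i$. Put
\[
f_i(H)=f(H^i),\qquad \cD(f)=\tfrac12\sum_k\|f_{k+1}-f_k\|^2 .
\]

\begin{prop}{\sc Difference formula.}\label{prop:onestep}
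For every flow,
\begin{align}
-\re\langle f,Qf\rangle&=\tfrac12\sum_{i,j}c_{ij}\|f_j-f_i\|^2,\label{eq:dirichlet}\\
\langle g,(Q-Q^0)f\rangle&=\sum_k\sum_{i\le k<j}\big\langle c_{ij}(g_i-g_k)-c_{ji}(g_j-g_k),\,f_{k+1}-f_k\big\rangle .\label{eq:difference}
\end{align}
In particular
\begin{equation}\label{eq:sector}
|\langle g,(Q-Q^0)f\rangle|\le C\,\cD(g)^{1/2}\cD(f)^{1/2}.
\end{equation}
If all cuts are linked, then $-\re\langle f,Qf\rangle\ge c_0\cD(f)$.
\end{prop}
\bproof
A move from $i$ to $j$ turns $H^i$ into $H^j$, and $\pi_i(x+1)/\rho_i=\pi_i(x)$. Hence
\[
\langle g,Qf\rangle=\sum_{i,j}c_{ij}\langle g_i,f_j-f_i\rangle .
\]
This is the one step correlation formula \cite[Proposition 3.2]{DS}, written for heights. For $g=f$ it gives \eqref{eq:dirichlet} up to the term $\frac12\sum c_{ij}(\|f_i\|^2-\|f_j\|^2)$. By \eqref{eq:throughput} this term equals $\frac12(\|f_{-J-1}\|^2-\|f_{J+1}\|^2)$. It vanishes because $f_{-J-1}=f$ and $f_{J+1}=e^{\ii\vartheta}f$.

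For \eqref{eq:difference}, write $f_j-f_i$ as a telescoping sum over cuts, and subtract $\langle g,Q^0f\rangle=\sum_k\langle g_k,f_{k+1}-f_k\rangle$ using \eqref{eq:throughput}. The remaining claims follow from the Cauchy--Schwarz inequality, since all ranges and path lengths are bounded.
\eproof

\subsection{Comparison over arbitrary times}

For a schedule and $z\in\mathbb C$ let $c^z=c^0+z(c-c^0)$. Let $P^z_{s,t}$ be the evolution operators of the generators $Q^0+z(Q(u)-Q^0)$, $s\le u\le t$. They are entire functions of $z$. For $z\in[0,1]$ they belong to a network, and $P_{s,t}=P^1_{s,t}$ belongs to the given one.

\begin{prop}{\sc Complex changes of routing.}\label{prop:compare}
Let all cuts be linked at all times. There are a connected open set $\Omega\supset[0,1]$ in $\mathbb C$ and a constant $C$, depending only on $r$ and $\varepsilon$, such that for $z\in\Omega$ we have $\|P^z_{s,t}\|\le1$ and
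\begin{equation}\label{eq:compare}
|\langle g,(P^z_{s,t}-P^0_{s,t})f\rangle|^2\le C\big(\|g\|^2-\|P^{0*}_{s,t}g\|^2\big)\big(\|f\|^2-\|P^0_{s,t}f\|^2\big).
\end{equation}
\end{prop}
\bproof
By Proposition \ref{prop:onestep}, the generators $Q^z$ satisfy $-\re\langle f,Q^zf\rangle\ge c_0\cD(f)$ for $z\in[0,1]$. By \eqref{eq:sector} this persists, with $c_0/2$, on a bounded neighbourhood $\Omega$. This proves $\|P^z_{s,t}\|\le1$.

Let $v_u=(P^z_{u,t}-P^0_{u,t})f$. Then $v_t=0$ and $-\partial_uv_u=Q^zv_u+z(Q-Q^0)P^0_{u,t}f$. Therefore
\[
0\le\|v_s\|^2\le\int_s^t\Big(-c_0\cD(v_u)+C\cD(v_u)^{1/2}\cD(P^0_{u,t}f)^{1/2}\Big)du .
\]
It follows that
\[
\int_s^t\cD(P^z_{u,t}f)\,du\le C\int_s^t\cD(P^0_{u,t}f)\,du=\frac C2\big(\|f\|^2-\|P^0_{s,t}f\|^2\big).
\]
The last identity holds for the adjoint as well. Now apply \eqref{eq:sector} and the Cauchy--Schwarz inequality to
$P^z_{s,t}-P^0_{s,t}=z\int_s^tP^0_{s,u}(Q(u)-Q^0)P^z_{u,t}\,du$.
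\eproof

The next result removes frozen nodes from the problem. For $\alpha\in(0,1]$ add $\alpha$ to every $c_{ij}$ with $0<|i-j|\le r$. This preserves \eqref{eq:throughput}. We mark the modified network by $[\alpha]$. Under (E2) the evolution operators are those of the joint process $(Y,H)$ on $L^2(\hat\pi;L^2_\vartheta)$.

\begin{prop}{\sc Breakdowns.}\label{prop:break}
For a deterministic schedule satisfying (E1), and also under (E2), we have
$\|P^{[\alpha]}_{s,t}-P_{s,t}\|\le C\sqrt\alpha$ for all $s<t$.
\end{prop}
\bproof
Under (E2) let $Q$ be the joint generator, and let $\cD$ include the average over $\hat\pi$. We first check that still $-\re\langle f,Qf\rangle\ge c_0\cD(f)$. The left side is the average of \eqref{eq:dirichlet} plus
\[
\tfrac12\sum_{D,D'}\hat\pi(D)q(D,D')\|f(D')-f(D)\|^2 .
\]
Given $k$ and $D$, repair the nodes of $D\cap[k-r,k+r]$ from left to right. This gives sets $D=D_0,\dots,D_p$ with $p\le2r+1$ and $\hat\pi(D)\le C\hat\pi(D_l)$. Since $\|f_i\|\le C\|f\|$,
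\[
\|(f_{k+1}-f_k)(D)\|\le\|(f_{k+1}-f_k)(D_p)\|+C\sum_{l<p}\|f(D_{l+1})-f(D_l)\| .
\]
Cut $k$ is linked under $c^{D_p}$. Each repair transition, and each pair $(k,D_p)$, arises from boundedly many pairs $(k,D)$. Squaring and summing proves the claim.

In both cases we now have $\int_s^t\cD(P_{u,t}f)\,du\le C\|f\|^2$. By \eqref{eq:dirichlet}, also $\int_s^t\cD(P^{[\alpha]*}_{s,u}g)\,du\le\|g\|^2/\alpha$. Finally,
\[
\langle g,(Q^{[\alpha]}-Q)f\rangle=-\frac\alpha2\sum_{0<|i-j|\le r}\langle g_j-g_i,f_j-f_i\rangle
\]
has modulus at most $C\alpha\cD(g)^{1/2}\cD(f)^{1/2}$. Duhamel's formula finishes the proof.
\eproof

\section{Applications}\label{sect:appl}

\subsection{Covariances of queue lengths}

The Pr\"ahofer--Spohn function is the probability density $f_{\rm KPZ}(y)=\frac14\frac{d^2}{dy^2}\Var\h(1,y)$ \cite{PS}. The law of $\h(1,0)$ is the Baik--Rains distribution \cite{BR}.

\begin{cor}\label{cor:cov}
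Under Assumptions \ref{ass:loads} and \ref{ass:env}, with $r$ and $\varepsilon$ fixed, let $t\to\infty$ and $J/t\to\infty$. Put $\ell_t=2(\gamma t)^{2/3}$.
\begin{enumerate}
\item[(i)] For $\varphi,\psi\in C^1(\R)$ with compact support,
\begin{multline*}
\frac1{\ell_t}\sum_{i,j}\varphi\Big(\frac{S_i}{\ell_t}\Big)\psi\Big(\frac{S_j-t}{\ell_t}\Big)\Cov(X_i(0),X_j(t))\\
\longrightarrow\iint\varphi(x)\psi(y)f_{\rm KPZ}(y-x)\,dx\,dy .
\end{multline*}
\item[(ii)] If $S_k=t+o(t^{2/3})$, then $(EH_k(t)-H_k(t))/(\gamma t)^{1/3}$ converges in law to the Baik--Rains distribution.
\end{enumerate}
\end{cor}
\bproof
Apply Theorem \ref{thm:main} with $n=(\gamma t)^{2/3}$ at the times $0$ and $1$. This gives (ii). Up to $o(1)$, the left side in (i) is half the covariance of $\int\varphi'(x)\h_n(0,x)dx$ and $\int\psi'(y)\h_n(1,y)dy$. Each of these is a normalized sum of independent centred queue lengths, and has bounded fourth moments. So the covariance converges. The law of $\h(1,y)-\h(0,x)$ depends only on $y-x$. Hence the limit in (i) is
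$-\frac14\iint\varphi'(x)\psi'(y)\Var\h(1,y-x)\,dx\,dy$. Integrate by parts in $x$ and $y$.
\eproof

\subsection{Examples}

\begin{ex}\rm {\sc Skipping.}
Take queues in series, with arrival rate $1$ and service rates $\mu_i>1$ drawn independently from a distribution with finite support. Each node breaks down at a fixed rate, unless this would create $r$ consecutive broken nodes, and is repaired at a fixed rate. A broken node keeps its customers, and arriving customers skip it. Then $c^D_{ij}=1$ for consecutive elements $i<j$ of $\tilde J_0\setminus D$, and (E2) holds. So Corollary \ref{cor:cov} applies for almost every choice of the $\mu_i$. The breakdown and repair rates do not appear in the limit.
\end{ex}

\begin{ex}\rm {\sc Overtaking and rework.}
Take a connected periodic Jackson network on $\mathbb Z$ with routing of bounded range. Suppose that it has a periodic solution of the traffic equations with loads in $(0,1)$ and positive net throughput. Merge the nodes outside $\tilde J$ into the two ends. After a choice of time unit, (E1) holds. This includes several parallel lines with cross connections.
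\end{ex}

\begin{ex}\rm {\sc Peskun ordering.}
In a network satisfying (E1), add any bounded symmetric nonnegative matrix of bounded range to $c$. It may depend on time in any piecewise constant way. This moves transition probability off the diagonal, as in the Peskun comparisons of \cite[Section 4]{DS}. The correlations on the scale of \eqref{eq:informal} remain exactly the same.
\end{ex}

\section{Networks outside the assumptions}\label{sect:limits}

Some connectivity is necessary. With equal loads, the flow $c_{i,i+2}=1/2$ describes two independent series networks. Applying Corollary \ref{cor:cov} to each of them gives \eqref{eq:informal} with $2^{1/3}\ell_t$ in place of $\ell_t$.

Of the three rerouting schemes in \cite{DS} we cover skipping over a bounded distance. Stalling interrupts the throughput, and repeated service requires reversible routing, which has no net throughput.

We do not treat the state dependent service rates allowed in \cite{DS}. Proposition \ref{prop:onestep} holds for them, but we then have no solvable network with the same steady state. Nor do we prove \eqref{eq:informal} for a single pair of nodes, without averaging.

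\section{Proof of the limit theorem}\label{sect:proofs}

Until the last step all schedules are deterministic. A schedule is \emph{full} if $c_{ij}\ge\varepsilon$ whenever $0<|i-j|\le r$. It is \emph{regular} if $c_{k,k+1}\ge\varepsilon$ for all $k$, and $c_{ik}\ge\varepsilon c_{ij}$ whenever $k$ lies strictly between $i$ and $j$. After decreasing $\varepsilon$, the series network, full schedules and their convex combinations are regular.

In Lemmas \ref{lem:var}--\ref{lem:strong} the loads may be rearranged in any way, depending on $n$. There $\gamma$ is just a fixed constant in \eqref{eq:scaling}.

The time reversal of a stationary network has the flows $c_{ji}$. Reflecting the line restores \eqref{eq:throughput}. Thus, up to an additive constant,
\begin{equation}\label{eq:reversal}
(t,x)\mapsto-\h_n(-t,-x)
\end{equation}
is again the scaled height of a network of our type. This operation preserves series networks and full schedules.

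\subsection{A variance bound}

For the series network with equal loads, the next lemma amounts to the diffusivity bound of \cite{BK}. For unequal loads we use the method of \cite{EJS}.

\begin{lemma}\label{lem:var}
Take a regular schedule, a bounded $\varphi$ with compact support, and $t-s\ge n^{-3/2}$. Then
$\Xi=\int\varphi(x)(\h_n(t,x)-\h_n(s,x))\,dx$ satisfies, for large $n$,
\[
E\,\Xi^2\le C(t-s)^{4/3}\int\varphi^2 .
\]
\end{lemma}
\bproof
\emph{Step 1.} Consider the series network over a time $u$. For cuts $i,j$ put
\[
\xi=H_j(u)-H_i(0),\qquad S=S_j-S_i,\qquad e_{ij}=\Var\xi-|S-u| .
\]
By Burke's theorem every $N_k$ is a Poisson process of rate $1$. It is independent of the initial queue lengths downstream. Hence $e_{ij}=0$ for $j\le i$.

For $j>i$ let $M=\sum_{i<k\le j}X_k$. From $N_j(u)=\xi+M(0)$ and $M(u)=N_i(u)-\xi$ we get
\begin{equation}\label{eq:varid}
\Var\xi=u-S-2\Cov(\xi,M(0))=S-u+2\Cov(\xi,N_i(u)).
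\end{equation}
Let $\Gamma_k(v)$ be the least number of clock rings collected by a path which starts at node $k$ at time $v$, moves only downstream, and ends at node $j$ at time $u$. Iterating the reflection formula for a single queue gives $\xi=\min(\xi^A,\xi^X)$, where
\[
\xi^A=\inf_{0\le v\le u}\big(N_i(v)+\Gamma_{i+1}(v)\big),\qquad
\xi^X=\min_{i<k\le j}\Big(\Gamma_k(0)-\sum_{i<l\le k}X_l(0)\Big).
\]

\emph{Step 2.} We claim that $P(\xi^A\le\xi^X)$ for $S\ge u$, and $P(\xi^X\le\xi^A)$ for $S\le u$, are at most
\begin{equation}\label{eq:exit}
\exp\big(-c_0|S-u|^3/(S+u)^2\big).
\end{equation}
Let $\xi_{a,b}$ be the value of $\xi$ when arrivals have rate $a$ and the initial queues are geometric with parameters $b\rho_k$. We couple these systems monotonically, with the same service clocks. Put $\Lambda(a)=-\sum_{i<k\le j}\log(1-a\rho_k)$. Changing the initial law from $b$ to $a$ and using Burke's theorem gives
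\[
E(b/a)^{\xi_{a,b}}=\exp\big(\Lambda(a)-\Lambda(b)+(b-a)u\big).
\]
Let $y>0$ be small and $q=e^y$. The event $\xi^A\le\xi^X$ persists when arrivals are removed, and then implies $\xi_{1/q,1}\ge\xi_{1/q,1/q^2}$. So the square of its probability is at most
\[
Eq^{\xi_{1/q,1}}\,Eq^{-\xi_{1/q,1/q^2}}\le\exp\big(y^2(u-S)+Cy^3(S+u)\big).
\]
Likewise $\xi^X\le\xi^A$ implies $\xi_{1,q}\ge\xi_{q^2,q}$, which gives the same bound with $S-u$ in place of $u-S$. Taking for $y$ a small multiple of $|S-u|/(S+u)$ proves \eqref{eq:exit}.

\emph{Step 3.} Let $S\ge u$. By the Mecke formula, $\Cov(\xi,N_i(u))$ is the integral over $v\in[0,u]$ of the probability that an extra arrival at time $v$ raises $\xi$. If it does, then $\xi^A\le\xi^X$ holds for the system restarted at time $v$.

Let $S\le u$. Summation by parts shows that $-\Cov(\xi,X_k(0))$ is the expectation of $m_k(X_k(0)+1)$ on the event that an extra initial customer at $k$ lowers $\xi$. If it does, then $\xi^X\le\xi^A$ holds for the system between the cuts $k-1$ and $j$.

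Insert \eqref{eq:exit} into \eqref{eq:varid}, using the Cauchy--Schwarz inequality in the second case. For $u$ bounded away from zero this yields
\[
0\le e_{ij}\le Cu^{2/3}\exp\big(-c_0|S_j-S_i-u|\,u^{-2/3}\big).
\]
So all row and column sums of $(e_{ij})$ are at most $Cu^{4/3}$.

\emph{Step 4.} Take $u=t_n-s_n$. Up to sign and centring,
\[
\sqrt n\,\Xi=\sum_jb_jH_j(t_n)-\sum_ia_iH_i(s_n),
\]
where $\sum a_i=\sum b_j$ and $\sum a_i^2+\sum b_j^2\le Cn^{-1}\int\varphi^2$. The variance of a linear combination with total weight zero is determined by the variances of differences. This gives $nE\,\Xi^2=V+\sum a_ib_je_{ij}$. Here $V$ is the variance of the same combination of the values of one standard Brownian motion at the points $S_j-t_n$ and $S_i-s_n$. That combination is a difference of two integrated interpolation errors. Each of them is a sum over independent Brownian bridges of bounded length, so $V\le Cn^{-1}\int\varphi^2$. This proves the lemma for the series network.

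For a regular schedule apply \eqref{eq:compare} to $f=\exp(\ii a\int\varphi\,\h_n(t,\cdot))$ and $g=\exp(\ii a\int\varphi\,\h_n(s,\cdot))$. Write $E^0$ for expectation in the series network. Both factors on the right of \eqref{eq:compare} are at most $1-|E^0e^{\ii a\Xi}|^2\le a^2E^0\Xi^2$. Hence $E(1-\cos a\Xi)\le Ca^2E^0\Xi^2$. Let $a\to0$.
\eproof

\subsection{Locality}

What matters in the next two lemmas is that the exponents of $\delta$ exceed one.

\begin{lemma}\label{lem:move}
For regular schedules, $x_0\in\R$ and $w,\delta>0$,
\[
\limsup_nP\Big(\sup_{s\le t\le s+\delta,\ |x-x_0|\le5w}|\h_n(t,x)-\h_n(s,x)|>\frac{\sqrt w}4\Big)\le C\Big(\frac\delta{w^{3/2}}\Big)^{13/10}.
\]
\end{lemma}
\bproof
Replacing $n$ by $wn$, we may take $w=1$. We may also assume that $\delta$ is small. Consider two times at distance $u\in[n^{-3/2},\delta]$, and cover the spatial window by intervals of length $a=u^{1/80}$.

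By the maximal inequality for independent sums, both profiles oscillate by at most $a^{1/3}$ on all these intervals, except with probability $O(a^\infty)$. By Lemma \ref{lem:var}, the averages over all intervals change by at most $a^{1/3}$, except with probability $Cu^{4/3}a^{-8/3}=Cu^{13/10}$. Outside these events the profiles differ by at most $3u^{1/240}$.

Apply this to all dyadic subintervals of $[s,s+\delta]$ of length at least $n^{-3/2}$. The exceptional probabilities sum to at most $C\delta^{13/10}$, and chaining bounds the displacement by $C\delta^{1/240}$. On the shortest subintervals the unscaled duration is bounded. There the displacement is at most $n^{-1/2}\log^3n$ with probability tending to one, by Poisson and geometric tail bounds.
\eproof

\begin{lemma}\label{lem:local}
Take two networks with the same loads and regular schedules. Suppose that during $[s,s+\delta]$ the flows out of all nodes with position in $[x_0-5w,x_0+5w]$ agree, and use the same clocks there. At time $s$ let both queue length vectors have law $\pi$, with any coupling and any integer offsets of the heights. Let
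\[
\Delta_0=\sup_{|x-x_0|\le5w}|\h_n-\tilde\h_n|(s,x),\qquad
\Delta_1=\sup_{|x-x_0|\le w}|\h_n-\tilde\h_n|(s+\delta,x).
\]
Then
\[
\limsup_nE\min\big((\Delta_1-\Delta_0)^+,\sqrt w\big)\le C\sqrt w\,\Big(\frac\delta{w^{3/2}}\Big)^{5/4}.
\]
\end{lemma}
\bproof
We may take $w=1$ and $\delta\le1$, and we write $x_0=0$, $t=s+\delta$. By symmetry it suffices to bound $\tilde\h_n-\h_n$ from above.

\emph{Step 1: an upper barrier.} Let $\zeta$ be smooth and odd, supported in $\{2<|x|<3\}$, nonnegative on $(2,3)$, with $\int_2^3\zeta=1/2$. Let $Z_u$ be $\exp(-\int\zeta'(x)\h_n(u,x)dx)$ divided by its mean. These means converge to a common limit, and $Z_u$ is bounded in every $L^p$ for large $n$. The density $Z_s$ raises the geometric parameters at positions in $(2,3)$ and lowers them at positions in $(-3,-2)$.

Couple this law monotonically to $X(s_n)$. We obtain a profile $\h_n^+(s,\cdot)\ge\h_n(s,\cdot)$, with equality on $[-2,2]$. On $\{|x|\ge3\}$ the difference tends to $1$ in probability. Run $\h_n^+$ with the clocks of $\h_n$.

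Common clocks preserve the componentwise order of queue lengths. Apply this to the added and to the removed customers in turn. It shows that $\h_n^+-\h_n$ is always the sum of a nonnegative increasing and a nonnegative decreasing function. Let $\Xi$ be as in Lemma \ref{lem:var} with $\varphi=1_{[-2,2]}$. Since $E\,\Xi=0$,
\[
0\le E\sup_{|x|\le1}(\h_n^+-\h_n)(t,x)\le E\int_{-2}^2(\h_n^+-\h_n)(t,x)\,dx=E[Z_s\Xi].
\]
The same argument for the time reversed network gives $E[Z_t\Xi]\le0$. Hence
$E[Z_s\Xi]\le\|Z_s-Z_t\|_2\|\Xi\|_2$. Now
\[
|Z_s-Z_t|\le(Z_s+Z_t)\min(|\log(Z_s/Z_t)|,1).
\]
Lemma \ref{lem:var} and H\"older's inequality give $\limsup_n\|Z_s-Z_t\|_2\le C\delta^{7/12}$. Therefore
\begin{equation}\label{eq:leak}
\limsup_nE\sup_{|x|\le1}(\h_n^+-\h_n)(t,x)\le C\delta^{5/4}.
\end{equation}

\emph{Step 2: a maximum principle.} Overtaking destroys the order of heights. We show that it is nearly preserved. As in \cite{BM}, the reason is that opposite discrepancies which can cross can also annihilate.

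Put $d_k=H_k^+-\tilde H_k-\sqrt n\Delta_0$, which is $\sqrt n(\tilde\h_n-\h_n^+-\Delta_0)$ at cut $k$. At time $s$ we have $d\le0$ at all positions in $(-5,5)$. Let $L=\log^2n$. Let $\sigma$ be the first time at which $d>0$ at a position with $3.5\le|x|\le4.5$, or some $X_k^+$ or $\tilde X_k$ with position in $[-5,5]$ exceeds $L$. By Lemma \ref{lem:move}, and H\"older's inequality for $\h_n^+$,
\begin{equation}\label{eq:stop}
\limsup_nP(\sigma\le t)\le C\delta^{5/4}.
\end{equation}
Put $\beta=L^{-2}$, $v_k=e^{\beta d_k}$ and $U=\sum_k|v_{k-1}-v_k|$. The sum runs over the nodes with position in $[-4,4]$. Note that $d_{k-1}-d_k=X_k^+-\tilde X_k$.

A clock at $i$ changes $d$ only if exactly one of $X_i^+,\tilde X_i$ is zero. Suppose that $X_i^+>0=\tilde X_i$, that $i$ is more than $r$ nodes from the edges of the sum, and that $\sigma$ has not occurred. A move to $j>i$ raises $d_i,\dots,d_{j-1}$ by one. Let $k$ be the first node to the right of $i$ with $X_k^+<\tilde X_k$.
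\begin{itemize}
\item If $j<k$, then $d_{i-1},\dots,d_j$ is decreasing before and after the move. So $U$ is unchanged.
\item If $j=k$, then $U$ decreases by $2(e^\beta-1)v_{k-1}\ge c_0\beta v_i$.
\item If $j>k$, then $U$ increases by at most
\[
(e^\beta-1)\Big(v_{j-1}-v_i+\sum_{i<l<j}|v_{l-1}-v_l|\Big)\le C\beta^2Lv_i .
\]
\end{itemize}
By regularity the third type of move has at most $r/\varepsilon$ times the rate of the second. Since $\beta L\to0$, their joint contribution to the drift of $U$ is nonpositive for large $n$. Moves to the left are treated in the same way. So is the case $\tilde X_i>0=X_i^+$, with the order of the $d_l$ reversed.

Clocks near the edges, and shifts of the edges, occur at a bounded total rate. Before $\sigma$ each changes $U$ by at most $C$. Initially $U\le Cn$. Hence $E[U(t);\sigma>t]\le Cn^{3/2}$. On $\{\sigma>t\}$ we have $v_k\le1+U$. So, outside an event of vanishing probability, $d_k\le2\log^5n$ on this event, for all cuts in the sum. That is,
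\[
\tilde\h_n(t,\cdot)\le\h_n^+(t,\cdot)+\Delta_0+o(1)\quad\text{on }[-1,1].
\]
Together with \eqref{eq:leak} and \eqref{eq:stop} this proves the lemma.
\eproof

\subsection{Limit operators}

Fix $\theta\ne0$. Let $\cH=\cH_\theta$ be the Hilbert space of functions $F$ on $C(\R)$ with $F(h+a)=e^{\ii\theta a}F(h)$ for constants $a$, and with norm $\|F\|^2=E|F(B)|^2$. A \emph{test function} is a bounded element that is Lipschitz for the supremum norm over some compact set. Test functions are dense.

The KPZ fixed point defines a strongly continuous contraction semigroup on $\cH$:
\begin{equation}\label{eq:semigroup}
\sP_tF(h)=EF(\cS_th),\qquad \sP_t^*G(h)=EG(-\cS_t(-h)).
\end{equation}
The formula for the adjoint follows from (K1), \eqref{eq:reversal} and the reflection symmetry of $\cL$.

For a test function $F$ and a scaled time $t$, the function $F_n=F(\h_n(t,\cdot))$ of the heights lies in $L^2_\vartheta$ with $\vartheta=-\theta/\sqrt n$. By Donsker's theorem $\|F_n\|\to\|F\|$. We say that a bounded sequence $f_n$ converges \emph{weakly} to $F\in\cH$ if $\langle G_n,f_n\rangle\to\langle G,F\rangle$ for all test functions $G$. Then $\liminf\|f_n\|\ge\|F\|$. If moreover $\|f_n\|\to\|F\|$, we call the convergence \emph{strong}. Inner products of a weakly and a strongly convergent sequence converge.

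Along subsequences we can define \emph{limit operators} by
\[
\langle G,\sT_{s,t}F\rangle=\lim_n\langle G_n,P_{s_n,t_n}F_n\rangle .
\]
They are contractions on $\cH$. For regular schedules the pair $(\h_n(s,\cdot),\h_n(t,\cdot))$ is tight modulo a common additive constant, by Lemma \ref{lem:var}. So $\sT_{s,t}$ is given by a Markov kernel that preserves Brownian increments.

\begin{lemma}\label{lem:strong}
For regular schedules and a test function $F$, the convergence of $P_{s_n,t_n}F_n$ to $\sT_{s,t}F$ is strong. Consequently $\sT_{s,u}=\sT_{s,t}\sT_{t,u}$ for $s<t<u$.
\end{lemma}
\bproof
The function $f_n=e^{-\ii\theta\h_n(s,0)}P_{s_n,t_n}F_n$ is bounded and depends only on the queue lengths. Given $a>0$, choose $w\ge1$ so large that $F$ depends only on $[-w,w]$ and $\sqrt w((t-s)w^{-3/2})^{5/4}\le a$.

Partition the profiles $h-h(0)$ into finitely many continuity sets for the law of $B$. We can do so in such a way that one set has probability at most $a$, and the others have diameter at most $a$ in the supremum norm over $[-5w,5w]$. Take two initial states $X,\tilde X$ that are conditionally independent given the set, with height offsets matched at position $0$. Lemma \ref{lem:local} gives $\limsup_nE|f_n(X)-f_n(\tilde X)|\le Ca$.

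Thus $f_n$ is asymptotically within $C\sqrt a$ in $L^2$ of its conditional expectation given the partition. The norm of that conditional expectation converges to a number not larger than $\|\sT_{s,t}F\|$. Letting $a\to0$ proves strong convergence. The last claim follows by passing to the limit in $\langle P^*_{s_n,t_n}G_n,P_{t_n,u_n}F_n\rangle$.
\eproof

\begin{lemma}\label{lem:series}
For the series network with loads as in Assumption \ref{ass:loads}, $\sT_{s,t}=\sP_{t-s}$.
\end{lemma}
\bproof
Fix test functions $G$ and $F$. They depend on two windows of $O(n)$ nodes, around $S_k=s_n$ and $S_k=t_n$. We use Weber's theorem \cite{W}: for initially empty exponential single servers in series and any arrival sequence, the law of the departure process does not depend on the order of the servers. Letting the starting time tend to $-\infty$ gives the same for the stationary heights at the two cuts that enclose these servers. Hence $\langle G_n,P_{s_n,t_n}F_n\rangle$ does not change if we sort the nodes between the two windows by their loads.

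The sorted line consists of finitely many homogeneous segments. Pass to a subsequence along which position $0$ lies in segment $l$ during a scaled time interval that converges to $[u_{l-1},u_l]$. Let $m^{(l)}$ be the mean queue length there. For $u_{l-1}<u<v<u_l$, Burke's theorem and (K1) show that the sorted line has $\sT_{u,v}=\sP_{(v-u)m^{(l)}/\gamma}$.

By Lemma \ref{lem:move}, limit operators over short time intervals tend strongly to the identity. So Lemma \ref{lem:strong} shows that the sorted line has $\sT_{s,t}=\sP_{t'}$, where
\[
t'=\frac1\gamma\sum_l(u_l-u_{l-1})m^{(l)}=\lim_nn^{-3/2}\sum_{s_n<S_i\le t_n}m_i\sigma_i^2=t-s .
\]
\eproof

\subsection{A change of routing has no first order effect}

Fix a sequence of full schedules and a time interval. To simplify notation we write the interval as $[0,T]$. By Proposition \ref{prop:compare} and Montel's theorem, we may pass to a subsequence along which the limit operators $\sT^z_{s,t}$ of $P^z$ exist for all $z\in\Omega$ and all $s<t$ in $[0,T]$ that are dyadic multiples of $T$. They are analytic in $z$, and $\sT^0_{s,t}=\sP_{t-s}$ by Lemma \ref{lem:series}. Since norms are weakly lower semicontinuous, \eqref{eq:compare} becomes
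\begin{equation}\label{eq:limcompare}
|\langle G,(\sT^z_{s,s+\delta}-\sP_\delta)F\rangle|^2\le C\big(\|G\|^2-\|\sP^*_\delta G\|^2\big)\big(\|F\|^2-\|\sP_\delta F\|^2\big).
\end{equation}

Let $w\to0$ through the powers of $1/16$, and put
\[
\delta=Tw^{100},\qquad \tau=Tw^{7/4},\qquad R=w^{-1/100},\qquad \upsilon=w^{49/100}.
\]
With $u_j=j\delta$ define
\begin{equation}\label{eq:Sigma}
\Sigma_w(z)=\sum_{0\le j<T/\delta}\big\langle\sP^*_{u_j}G,\,(\sT^z_{u_j,u_{j+1}}-\sP_\delta)\,\sP_{T-u_{j+1}}F\big\rangle .
\end{equation}
When \eqref{eq:limcompare} is applied to the terms of this sum, both factors on its right side telescope. Hence
\begin{equation}\label{eq:Sigmabound}
|\Sigma_w(z)|\le C\|G\|\,\|F\|,\qquad z\in\Omega .
\end{equation}

We use functions of the form
\begin{equation}\label{eq:special}
F(h)=e^{\ii\theta\max_l(h(x_l)-a_l)},\qquad G(h)=e^{\ii\theta\min_l(h(y_l)-b_l)},
\end{equation}
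where $l$ runs over a finite set. Each of the two families spans a dense subspace of $\cH$. Indeed, take $x_1=0$ and differentiate $F$ with respect to $a_1$. This gives a nonzero multiple of
$e^{\ii\theta h(0)}1\{h(x_l)-h(0)<a_l-a_1\text{ for }l\ge2\}$, and these functions are total. The argument for $G$ is the same.

\begin{prop}\label{prop:first}
There is $z_0<1$ such that $\Sigma_w(1)-\Sigma_w(z)\to0$ as $w\to0$, for all $z\in(z_0,1)$ and all $F,G$ of the form \eqref{eq:special}.
\end{prop}
\bproof
Constants may now depend on $T$, $\theta$, $F$ and $G$.

\emph{Step 1: changing the routing one cell at a time.} Let $\omega^{ij}$ be the signed matrix with one unit on $(i,j)$, plus $-\operatorname{sgn}(j-i)$ units on $(k,k+1)$ for every cut $k$ between $i$ and $j$. Its net flow through every cut is zero. By \eqref{eq:throughput}, $c-c^0=\sum_{i,j}c_{ij}\omega^{ij}$. For a set $I\subseteq\R$ consider
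\[
c-(1-z)\sum_{i\text{ with position in }I}\ \sum_jc_{ij}\omega^{ij}.
\]
For $z$ close to $1$ this is a full schedule, with $\varepsilon/2$ in place of $\varepsilon$. It equals $c$ for $I=\emptyset$ and $c^z$ for $I=\R$.

Divide $\R$ into the cells $I_k=[kw,(k+1)w)$ with $|k|\le(R+2)/w$, and the remainder $I_\infty$. Add these sets to $I$ one at a time. Along a further subsequence this gives a decomposition
\[
\sT^1_{u_j,u_{j+1}}-\sT^z_{u_j,u_{j+1}}=\sum_k\Delta_{j,k}.
\]
Here $\Delta_{j,k}$ is the difference of the limit operators of two full schedules that differ only within distance $O(1/n)$ of $I_k$. Both operators satisfy \eqref{eq:limcompare}.

Divide $[0,T]$ into \emph{periods} of length $\tau$. For a period $[s,s+\tau]$ and $\Psi,\Phi\in\cH$ put
\[
\cB_k(\Psi,\Phi)=\sum_{j:\,s\le u_j<s+\tau}\big\langle\sP^*_{u_j-s}\Psi,\ \Delta_{j,k}\,\sP_{s+\tau-u_{j+1}}\Phi\big\rangle .
\]
The period contributes $\sum_k\cB_k(\sP_s^*G,\sP_{T-s-\tau}F)$ to $\Sigma_w(1)-\Sigma_w(z)$.

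\emph{Step 2: three properties of $\cB_k$.}
\begin{enumerate}
\item[(a)] $|\cB_k(\Psi,\Phi)|\le C\|\Psi\|\,\|\Phi\|$.
\item[(b)] Let $|\Psi|,|\Phi|\le2$. Let one of them be $|\theta|$-Lipschitz for the supremum norm over a closed set $A\subseteq[-R,R]$ at distance at least $10w$ from $I_k$. Then $\cB_k(\Psi,\Phi)=O(w^{22})$.
\item[(c)] Let $|\Psi|,|\Phi|\le2$, and let $\Psi(h)\Phi(h')=0$ whenever $\sup_{[-R,R]}|h-h'|\le\upsilon$. Then $\cB_k(\Psi,\Phi)=O(w^{22})$.
\end{enumerate}
Property (a) follows by telescoping, like \eqref{eq:Sigmabound}.

For (b) and (c) we first show that, except with probability $O(w^\infty)$, for all $u\le\tau$ and $|y|\le R$,
\begin{equation}\label{eq:short}
\cS_uB(y)=\max_{|x-y|\le w}\big(B(x)+\cL(x,0;y,u)\big),\qquad|\cS_uB(y)-B(y)|\le\upsilon/3 .
\end{equation}
Outside an event of this probability we have $K\le w^{-1/1000}$ in (K2), and
\[
|B(x)-B(y)|\le w^{1/2-1/1000}(1+|x-y|/w)\qquad\text{for all }x\in\R,\ |y|\le R.
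\]
At distance $|x-y|\ge w$, the penalty $(x-y)^2/u$ is at least $T^{-1}w^{1/4}(|x-y|/w)^2$. It dominates both the Brownian increment and the error in (K2). This proves the first part of \eqref{eq:short}. The second part follows because $\tau^{1/3}=O(w^{7/12})$. We also note that
\begin{equation}\label{eq:perstep}
(R/w)(\delta w^{-3/2})^{5/4}=O(\delta w^{22}).
\end{equation}

In (b), suppose first that $\Phi$ is the Lipschitz function. In $\sP_u\Phi$ restrict the maximum to $|x-y|\le w$. By \eqref{eq:short} the error in $\cH$ is $O(w^\infty)$. The new function is $|\theta|$-Lipschitz for the supremum norm over the $w$-neighbourhood of $A$. Cover this neighbourhood by $O(R/w)$ intervals of radius $w$ with centres in it. The concentric intervals of radius $5w$ stay away from $I_k$. Lemma \ref{lem:local}, with $\Delta_0=0$, bounds each term of $\cB_k$ by a constant times \eqref{eq:perstep}. There are at most $T/\delta$ terms. If $\Psi$ is the Lipschitz function, use \eqref{eq:reversal} and \eqref{eq:semigroup}.

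In (c), each term of $\cB_k$ is a difference of two expectations $E[\overline{\Psi(h^0)}\Phi(h^3)]$. Here $h^0,\dots,h^3$ is a Markov chain of profiles with Brownian increments. Its first and last steps are KPZ steps of duration at most $\tau$, and its middle step is a limit kernel of duration $\delta$. By \eqref{eq:short}, Lemma \ref{lem:move} and \eqref{eq:perstep}, each step moves the profile on $[-R,R]$ by at most $\upsilon/3$, except with probability $O(\delta w^{22})$. This proves (c).

\emph{Step 3: reduction to two near maxima in one cell.} Fix $\kappa>0$ and a period $[s,s+\tau]\subseteq[\kappa,T-\kappa]$. In this step and in the bound on $P(B\in E_k)$ below, constants may depend on $\kappa$. With independent landscapes $\cL,\cL'$ put
\begin{align*}
\psi&=\max_l\psi_l,&\psi_l(x)&=\cL(x,0;x_l,T-s-\tau)-a_l,\\
\phi&=\max_l\phi_l,&\phi_l(x)&=\cL'(x,0;y_l,s)+b_l .
\end{align*}
By (K2), except with probability $O(w^\infty)$,
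\begin{equation}\label{eq:far}
B+\psi\le\psi(0)-1\quad\text{and}\quad\phi-B\le\phi(0)-1\qquad\text{on }\{|x|\ge R-2\}.
\end{equation}
Define
\[
F_\psi(h)=e^{\ii\theta\max_{[-R,R]}(h+\psi)},\qquad G_\phi(h)=e^{-\ii\theta\max_{[-R,R]}(\phi-h)} .
\]
By \eqref{eq:semigroup} and \eqref{eq:far}, $\sP_{T-s-\tau}F=EF_\psi$ and $\sP_s^*G=EG_\phi$, up to errors $O(w^\infty)$ in $\cH$. By (a), it suffices to estimate $E|\cB_k(G_\phi,F_\psi)|$. For $k=\infty$ this is $O(w^{22})$ by (b).

For finite $k$ let $J_k=((k-11)w,(k+11)w)$, and fix $\phi,\psi$. Let $F_{\psi,k}$ and $G_{\phi,k}$ be defined with the maxima taken over $[-R,R]\setminus J_k$. Put $\Phi=F_\psi-F_{\psi,k}$ and $\Psi=G_\phi-G_{\phi,k}$. By (b),
\[
\cB_k(G_\phi,F_\psi)=\cB_k(\Psi,\Phi)+O(w^{22}).
\]
Now $\Phi(h)=0$ unless $h+\psi$ has its maximum over $[-R,R]$ in $J_k$. Likewise $\Psi(h)=0$ unless $\phi-h$ has its maximum there.

Let $E_k$ be the set of $h$ for which each of $h+\psi$ and $\phi-h$ comes within $2\upsilon$ of its maximum over $[-R,R]$ somewhere in $J_k\cap[-R,R]$. This set is invariant under adding constants. If $\Psi(h)\Phi(h')\ne0$ and $\sup_{[-R,R]}|h-h'|\le\upsilon$, then both $h$ and $h'$ lie in $E_k$. So by (c) we may replace $\Psi,\Phi$ by $1_{E_k}\Psi,1_{E_k}\Phi$. Then (a) gives
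\begin{equation}\label{eq:reduce}
E|\cB_k(G_\phi,F_\psi)|\le CP(B\in E_k)+O(w^{22}),
\end{equation}
where $B$, $\phi$ and $\psi$ are independent.

\emph{Step 4: three paths rarely touch.} Let $x_0=kw$. If $|x_0|>R-1$, then $P(B\in E_k)=O(w^\infty)$ by \eqref{eq:far}. Otherwise write $\hat f=f-f(x_0)$. By (K3), all $B+\psi_l$ and $\phi_l-B$ oscillate by at most $\upsilon$ on $J_k$, except with probability $O(w^\infty)$. Outside this event, $B\in E_k$ implies that for some $l,l'$
\begin{equation}\label{eq:three}
\hat\phi_{l'}-3\upsilon\le\hat B\le-\hat\psi_l+3\upsilon\qquad\text{on }[x_0-R^{-2},x_0+R^{-2}].
\end{equation}

Three independent Brownian motions of equal variance, started at successive distances $a$, stay ordered for a time $b$ with probability at most $C(a/\sqrt b)^3$ \cite{G}. So if the three paths in \eqref{eq:three} were Brownian, the two sides of $x_0$ together would give the bound $C(\upsilon R)^6=Cw^{2.88}$.

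On the interval in \eqref{eq:three} the parabolas in (K3) have slope $O(R)$, and hence bounded Cameron--Martin norm. So $\hat\psi_l$ and $\hat\phi_{l'}$ have densities with respect to Brownian motion that are bounded in every $L^p$, uniformly in $k$, $s$ and $w$. H\"older's inequality gives $P(B\in E_k)\le Cw^{2.8}$.

There are $O(w^{-1.01})$ cells and $w^{-1.75}$ periods. By \eqref{eq:reduce}, the periods inside $[\kappa,T-\kappa]$ contribute $O(w^{0.04})$ in total. For small $w$ the other periods lie in $[0,2\kappa]\cup[T-2\kappa,T]$. By \eqref{eq:limcompare} and telescoping they contribute at most
\[
C\big(\|G\|^2-\|\sP^*_{2\kappa}G\|^2\big)^{1/2}+C\big(\|F\|^2-\|\sP_{2\kappa}F\|^2\big)^{1/2},
\]
with $C$ independent of $\kappa$. Let $w\to0$ and then $\kappa\to0$.
\eproof

\subsection{Analytic continuation}

\bproof (of Theorem \ref{thm:main})
We first keep the full schedules and the subsequence of the previous subsection. For $z\in[0,1]$ the schedule $c^z$ is regular, so Lemma \ref{lem:strong} gives
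\begin{equation}\label{eq:compose}
\sT^z_{s,u}=\sT^z_{s,t}\sT^z_{t,u}.
\end{equation}
Both sides are analytic, so \eqref{eq:compose} holds on $\Omega$.

Suppose that $\sT^z_{s,t}$ is not constant in $z$ for some dyadic pair $s<t$. Let $p\ge1$ be the smallest order at which some dyadic pair has a nonzero Taylor coefficient at $0$. Then for all dyadic pairs
\[
\sT^z_{s,t}=\sP_{t-s}+z^p\mathsf A_{s,t}+O(z^{p+1}).
\]
Replacing $[0,T]$ by a subinterval, we may assume $\mathsf A_{0,T}\ne0$. Comparing coefficients in \eqref{eq:compose} gives, for every $w$,
\[
\mathsf A_{0,T}=\sum_j\sP_{u_j}\mathsf A_{u_j,u_{j+1}}\sP_{T-u_{j+1}} .
\]
So the coefficient of $z^p$ in $\Sigma_w(z)$ is $\langle G,\mathsf A_{0,T}F\rangle$, whatever the value of $w$.

Take $F,G$ as in \eqref{eq:special}. By \eqref{eq:Sigmabound} the functions $\Sigma_w$ form a normal family on $\Omega$. By Proposition \ref{prop:first}, every limit point is constant on $(z_0,1)$, and therefore on $\Omega$. Hence $\langle G,\mathsf A_{0,T}F\rangle=0$. These $F$ and $G$ span dense subspaces, so $\mathsf A_{0,T}=0$, a contradiction.

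Thus $\sT^1_{s,t}=\sT^0_{s,t}=\sP_{t-s}$. The time interval and the initial subsequence were arbitrary. So by Lemma \ref{lem:strong}, $P_{s_n,t_n}F_n\to\sP_{t-s}F$ strongly, for all $s<t$, all $\theta\ne0$ and all test functions. Since the operators are contractions, $F_n$ may be replaced by any sequence that converges strongly to $F$.

Now let $t^1<\dots<t^p$, and consider the characteristic function
\[
E\exp\Big(\ii\sum_{l,k}a_{lk}\h_n(t^l,x_k)\Big).
\]
By the Markov property it is obtained by applying, in turn, evolution operators and multiplications by test functions of modulus one. Both operations preserve strong convergence, provided that the numbers $\theta_l=\sum_{l'\ge l}\sum_ka_{l'k}$ are nonzero. So the characteristic function converges to that of $\h$ for a dense set of coefficients. The profiles are tight by Donsker's theorem and Lemma \ref{lem:var}. This proves the theorem for full deterministic schedules.

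The sequence of schedules was arbitrary. Hence each characteristic function converges uniformly over all full schedules with given $r$ and $\varepsilon$, and the theorem holds for random full schedules too.

Finally, take a deterministic schedule satisfying (E1), or an environment satisfying (E2). The modified network $[\alpha]$ has a full schedule. By Proposition \ref{prop:break}, its characteristic functions differ from those of the given network by at most $Cp\sqrt\alpha$, uniformly in $n$. Let $n\to\infty$ and then $\alpha\to0$. Tightness of the spatial increments again follows from Donsker's theorem. Random schedules under (E1) are handled by uniformity, as before.
\eproof

\begin{thebibliography}{99}\small
\bibitem{ACH} A. Aggarwal, I. Corwin and M. Hegde. KPZ fixed point convergence of the ASEP and stochastic six-vertex models. arXiv:2412.18117.
\bibitem{BFP} J. Baik, P. L. Ferrari and S. P\'ech\'e. Convergence of the two-point function of the stationary TASEP. In \emph{Singular Phenomena and Scaling in Mathematical Models}, Springer, 2014.
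\bibitem{BR} J. Baik and E. M. Rains. Limiting distributions for a polynuclear growth model with external sources. \emph{J. Stat. Phys.} 100 (2000).
\bibitem{BK} M. Bal\'azs and J. Komj\'athy. Order of current variance and diffusivity in the rate one totally asymmetric zero range process. \emph{J. Stat. Phys.} 133 (2008).
\bibitem{BYZ} A. Bou-Rabee, Z. Yang and L. Zhang. Strong KPZ universality for the last-passage percolation. Preprint, 2026.
\bibitem{BM} M. Bramson and T. Mountford. Stationary blocking measures for one-dimensional nonzero mean exclusion processes. \emph{Ann. Probab.} 30 (2002).
\bibitem{CHH} J. Calvert, A. Hammond and M. Hegde. Brownian structure in the KPZ fixed point. \emph{Ast\'erisque} 441 (2023).
\bibitem{DS} H. Daduna and R. Szekli. Correlation formulas for Markovian network processes in a random environment. arXiv:1503.00153.
\bibitem{DOV} D. Dauvergne, J. Ortmann and B. Vir\'ag. The directed landscape. \emph{Acta Math.} 229 (2022).
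\bibitem{EJS} E. Emrah, C. Janjigian and T. Sepp\"al\"ainen. Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique. \emph{Probab. Math. Phys.} 4 (2023).
\bibitem{FS} P. L. Ferrari and H. Spohn. Scaling limit for the space-time covariance of the stationary totally asymmetric simple exclusion process. \emph{Comm. Math. Phys.} 265 (2006).
\bibitem{G} D. J. Grabiner. Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35 (1999).
\bibitem{J} J. R. Jackson. Networks of waiting lines. \emph{Oper. Res.} 5 (1957).
\bibitem{LS} P. Lorek and R. Szekli. Computable bounds on the spectral gap for unreliable Jackson networks. \emph{Adv. Appl. Probab.} 47 (2015).
\bibitem{MQR} K. Matetski, J. Quastel and D. Remenik. The KPZ fixed point. \emph{Acta Math.} 227 (2021).
\bibitem{P} S. Popov. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183.
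\bibitem{PS} M. Pr\"ahofer and H. Spohn. Exact scaling functions for one-dimensional stationary KPZ growth. \emph{J. Stat. Phys.} 115 (2004).
\bibitem{QS} J. Quastel and S. Sarkar. Convergence of exclusion processes and the KPZ equation to the KPZ fixed point. \emph{J. Amer. Math. Soc.} 36 (2023).
\bibitem{QV} J. Quastel and B. Valk\'o. $t^{1/3}$ superdiffusivity of finite-range asymmetric exclusion processes on $\mathbb Z$. \emph{Comm. Math. Phys.} 273 (2007).
\bibitem{SD} C. Sauer and H. Daduna. Availability formulas and performance measures for separable degradable networks. \emph{Economic Quality Control} 18 (2003).
\bibitem{S} S. Sethuraman. An equivalence of $H_{-1}$ norms for the simple exclusion process. \emph{Ann. Probab.} 31 (2003).
\bibitem{V} S. R. S. Varadhan. Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995).
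\bibitem{W} R. R. Weber. The interchangeability of $\cdot/M/1$ queues in series. \emph{J. Appl. Probab.} 16 (1979).
\bibitem{Z} R. Zeitak. Dynamics of Jackson networks: perturbation theory. arXiv:0708.1718.
\end{thebibliography}

\end{document}
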